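# Non-convergence of the Proximal Fletcher–Reeves Algorithm beyond the Quadratic Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal conjugate algorithm minimizes $f_1+f_2$ by conjugating forward-backward directions. We study it with the Fletcher–Reeves parameter, exact line searches and no restart. It converges when $f_2$ is quadratic. We prove that, among convex $C^\infty$ functions with bounded Hessian on $\mathbb R^N$, $N\ge2$, no other $f_2$ has this property. For each non-quadratic one, we construct a smooth strongly convex $f_1$, with condition number arbitrarily close to one, and a starting point from which the iterates accumulate on a closed curve. The same failure occurs when $f_2$ is any norm that is smooth away from the origin.

**keywords:** proximal algorithm, conjugate descent, Fletcher–Reeves method, counterexample

## 1 Introduction

We consider the problem

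$$\underset{x\in\mathbb R^N}{\text{minimize}}\ F(x)=f_1(x)+f_2(x), \tag{1}$$

where both terms are convex, $\nabla f_1$ is $L$-Lipschitz and $F$ is coercive. Kowalski [8] proposed to solve it by a non-linear conjugate gradient iteration in which the forward-backward step replaces the negative gradient. He extended the Fletcher–Reeves parameter to this setting, and observed that a quadratic $f_2$ gives a preconditioned conjugate gradient method. For general $f_2$, he asserted convergence under the Wolfe conditions, provided that all directions are descent directions, and an eventual $O(1/k)$ rate.

We ask for which $f_2$ convergence can be guaranteed, with this parameter and exact line searches. Our negative answer covers the following regularizers.

**Assumption 1.** *$N\ge2$, and one of the following holds:*

- *(a) $f_2$ is convex and $C^\infty$, has a bounded Hessian, and is not a polynomial of degree at most two;*
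- *(b) $f_2$ is a norm, and is $C^\infty$ away from the origin.*

For **every** such $f_2$ and every small $\varepsilon>0$, we construct $f_1$ and a starting point for which the algorithm never approaches the minimizer (Theorem 1). Each direction is a descent direction and each step satisfies the strong Wolfe conditions. On the same problem, the plain forward-backward algorithm multiplies the distance to the minimizer by at most $\varepsilon$ per iteration.

Among smooth regularizers with bounded Hessian, the quadratic case of [8] is therefore exactly the case of guaranteed convergence (Corollary 1). Case (b) includes the Euclidean norm, and disproves the two assertions above under the non-smooth hypotheses of [8].

Section 2 recalls the algorithm and derives the identities that we need. Section 3 reviews earlier work. Section 4 gives a general construction of non-convergent runs, subject to the sign of one integral. Section 5 evaluates this integral and proves the main results.

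## 2 Reminder on the proximal conjugate algorithm

The following is Algorithm 6 of [8], with the optimal step and with the parameter that appears as the upper bound in [8, Theorem 3].

**Algorithm 1** (Proximal Fletcher–Reeves). *Choose $x_0$ and set $d_{-1}=0$. For $k=0,1,\dots$:*

1. $p_k=\operatorname{prox}_{f_2/L}\big(x_k-\frac1L\nabla f_1(x_k)\big)$ *and* $s_k=p_k-x_k$; *stop if* $s_k=0$
2. $\sigma_k=-F'(x_k;s_k)$ *and* $\beta_k=\sigma_k/\sigma_{k-1}$, *with* $\beta_0=0$
3. $d_k=s_k+\beta_kd_{k-1}$
4. *choose* $\alpha_k\in\arg\min_{\alpha\ge0}F(x_k+\alpha d_k)$
5. $x_{k+1}=x_k+\alpha_kd_k$

In all our runs, $f_2$ is differentiable at $x_k$ and $p_k$, so no subgradient has to be selected. Put $g_k=\nabla F(x_k)$ and $\Phi=\frac L2\|\cdot\|^2+f_2$. The optimality condition defining $p_k$ gives

$$\nabla\Phi(p_k)=\nabla\Phi(x_k)-g_k,\qquad \sigma_k=\langle\nabla\Phi(x_k)-\nabla\Phi(p_k),x_k-p_k\rangle>0. \tag{2}$$

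Let $\Pi$ be the plane of the first two coordinates. For $x,y\in\Pi$, write $x\wedge y=x^{(1)}y^{(2)}-x^{(2)}y^{(1)}$. For $g\in\mathbb R^N$, let $g^\perp=(-g^{(2)},g^{(1)})\in\Pi$.

**Lemma 1.** *Set $D_k=d_k/\sigma_k$ and $D_{-1}=0$. Then*

$$D_k=D_{k-1}+s_k/\sigma_k,\qquad \langle g_k,D_{k-1}\rangle=0,\qquad \langle g_k,D_k\rangle=-1. \tag{3}$$

*If the run lies in $\Pi$, the angular momentum $J_k=x_k\wedge D_k$, with $J_{-1}=0$, satisfies*

$$J_k-J_{k-1}=\frac{x_k\wedge p_k}{\sigma_k},\qquad \langle g_k,x_k\rangle D_k=J_kg_k^\perp-x_k. \tag{4}$$

*If $\frac12\mathrm{Id}\preceq\nabla^2F\preceq2\,\mathrm{Id}$, then*

$$\|x_{k+1}-x_k\|\le\frac2{\|D_k\|},\qquad F(x_k)-F(x_{k+1})\ge\frac1{4\|D_k\|^2}. \tag{5}$$

*Proof.* The first identity in (3) is step 3 divided by $\sigma_k$. If $\langle g_k,D_{k-1}\rangle=0$, it gives $\langle g_k,D_k\rangle=-1$. Then $\alpha_k>0$ and $\langle g_{k+1},D_k\rangle=0$, so (3) follows by induction.

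Since $x_k-x_{k-1}$ is parallel to $D_{k-1}$, we have $x_k\wedge D_{k-1}=J_{k-1}$. This proves the first part of (4). The second part is the identity $\langle g,x\rangle D=(x\wedge D)g^\perp+\langle g,D\rangle x$, valid for $x,D\in\Pi$.

Finally, $a\mapsto F(x_k+aD_k)$ has slope $-1$ at zero and second derivative in $[\|D_k\|^2/2,\,2\|D_k\|^2]$. This gives (5). ∎

In particular, (4) yields, with an absolute constant $C$,

$$\|D_k\|\le C\,\frac{1+|J_k|}{\|x_k\|}\quad\text{if }\ \|g_k\|\le3\|x_k\|\ \text{ and }\ \langle g_k,x_k\rangle\ge\tfrac14\|x_k\|^2. \tag{6}$$

## 3 State of the art

### 3.1 The Fletcher–Reeves method

For a function with Lipschitz gradient and bounded level sets, the Fletcher–Reeves method [5] satisfies $\liminf\|g_k\|=0$. This is due to Zoutendijk [14] for exact line searches (see also [13]), and to Al-Baali [1] for strong Wolfe searches with $c_2<1/2$.

The method can nevertheless be slow. Powell [12] noticed that, on an isotropic quadratic in the plane, a bad angle between direction and gradient persists forever. Das Gupta, Freund, Sun and Taylor [4] gave worst-case bounds, and examples on which the method does no better than steepest descent.

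Non-convergence is known for other methods. Examples include the Polak–Ribière method on non-convex functions [13] and the Fletcher–Reeves method in vector optimization [10]. Liu, Wang, Wen, Zhang and Yuan [9] obtained DFP iterates that accumulate on a circle, for a strongly convex objective whose Hessian is close to the identity.

### 3.2 Variable preconditioners and proximal directions

For smooth $f_2$, (2) says that $s_k=-M_k^{-1}g_k$, where $M_k$ is the mean of $\nabla^2\Phi$ on $[x_k,p_k]$. Changing the preconditioner is known to damage linear conjugate gradients [7, 11]. Stalling of the standard formula has also been observed numerically with non-symmetric preconditioners [2]. Here the preconditioner is imposed by $f_2$, and the issue is whether every non-quadratic $f_2$ can make it harmful.

Hamana and Narushima [6] prove convergence of a different proximal conjugate gradient method, which uses a three-term direction and can switch to the forward-backward algorithm [3]. We know of no earlier characterization of the regularizers for which Algorithm 1 converges.

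Two ingredients below are classical. The conservation of $J_k$ when $p_k$ is parallel to $x_k$ is Newton's law of areas for central impulses, and it contains Powell's observation. Prescribing gradients along a trajectory by localized perturbations is a standard way to build counterexamples.

## 4 A general construction of non-convergent runs

We proceed in three stages. We first choose $f_1$ so that the angular momentum is conserved. We then add a perturbation on an annulus, which a run with large angular momentum cannot cross. Finally, we produce this angular momentum from the standard initialization.

### 4.1 A problem with central directions

Throughout this section, $f$ is convex and $C^\infty$, with bounded Hessian and $f(0)=0$. We fix $0<\lambda\le1/12$ and $\delta>0$ with $\delta\nabla^2f\preceq\lambda\,\mathrm{Id}$, and we take $L=1$ and $f_2=\delta f$. Define

$$h(x)=\frac{1-\lambda}2\|x\|^2-\frac\delta\lambda f(\lambda x),\qquad G(x)=h(x)+\delta f(x)=\Phi(x)-\frac1\lambda\Phi(\lambda x).$$

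We shall use $f_1=h+u$, where $u$ is smooth and $\|\nabla^2u\|\le\lambda$. Then $F=G+u$, and

$$(1-3\lambda)\mathrm{Id}\preceq\nabla^2f_1\preceq\mathrm{Id},\qquad (1-3\lambda)\mathrm{Id}\preceq\nabla^2F\preceq(1+\lambda)\mathrm{Id}. \tag{7}$$

The Hessians of $F$, $G$ and $\Phi$ all lie between $\frac12\mathrm{Id}$ and $2\,\mathrm{Id}$. Since $G$ and $\nabla G$ vanish at zero, $\frac14\|x\|^2\le G(x)\le\|x\|^2$.

By (2), the forward-backward point $p$ of $x$ is determined by

$$\nabla\Phi(p)=\nabla\Phi(\lambda x)-\nabla u(x). \tag{8}$$

Wherever $\nabla u$ vanishes, we have $p=\lambda x$, whatever $f$ is. At such points, $J_k$ does not change.

### 4.2 An annulus that cannot be crossed

Fix $b\in C_c^\infty(\Pi\setminus\{0\})$. In this subsection and in Section 5.1, $\nabla$ and $\nabla^2$ refer to restrictions to $\Pi$, unless stated otherwise.

**Lemma 2.** *For small $t>0$, there is $u_t\in C^\infty(\mathbb R^N)$, equal to $tb$ on $\Pi$, with the following properties. Its support lies in $\operatorname{supp}b\times\{\|z\|\le1\}$, where $z$ denotes the last $N-2$ coordinates. Its Hessian on $\mathbb R^N$ is $O(t)$. For $f_1=h+u_t$ and $x\in\Pi$, the point $p$ belongs to $\Pi$, equals $\lambda x$ outside $\operatorname{supp}b$, and satisfies uniformly*

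$$p=\lambda x-t\,\nabla^2\Phi(\lambda x)^{-1}\nabla b(x)+O(t^2).$$

*Proof.* The planar gradient of $\Phi$ is a smooth diffeomorphism of $\Pi$. Define $p_t(x)\in\Pi$ by

$$\nabla\Phi(p_t(x))=\nabla\Phi(\lambda x)-t\nabla b(x).$$

It has the stated expansion. Put $\xi_t(x)=\nabla_z\Phi(\lambda x)-\nabla_z\Phi(p_t(x))$. This function is smooth in $(t,x)$, and vanishes when $t=0$ or $x\notin\operatorname{supp}b$. Its $C^2$ norm is thus $O(t)$.

Let $\chi$ be a smooth cutoff supported in the unit ball and equal to one near zero. Then

$$u_t(x,z)=\chi(z)\big(tb(x)+\langle\xi_t(x),z\rangle\big)$$

makes $p_t(x)$ satisfy all $N$ components of (8). ∎

Let $A(\ell)$ be the area of $\{G\le\ell\}\cap\Pi$. On $\Pi\setminus\{0\}$, define

$$q=\frac{\langle\nabla G^\perp,\nabla^2G\,\nabla G^\perp\rangle}{\langle\nabla G,x\rangle^2},\qquad w=-\frac{x\wedge\nabla^2\Phi(\lambda x)^{-1}\nabla b}{(1-\lambda)\langle\nabla G,x\rangle},$$

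and set

$$\mathcal I(b)=\int_\Pi\frac{w\,q\,\langle\nabla G,x\rangle}{2A(G(x))}\,dx. \tag{9}$$

**Proposition 1.** *Suppose that $\mathcal I(b)>0$ and $\operatorname{supp}b\subset\{\ell_-<G<\ell_+\}$, with $\ell_->0$. The following holds for $f_1=h+u_t$ and all small $t>0$. Take $x_0,D_0\in\Pi$ with*

$$G(x_0)>\ell_+,\qquad \langle g_0,D_0\rangle=-1,\qquad J_0\ge t^{-2},$$

*and continue by (3) with exact line searches. Then $F(x_k)>\ell_-$ for all $k$, and the accumulation points of $\{x_k\}$ form a whole level curve of $F$ in $\Pi$.*

*Proof.* The run stays in $\Pi$ by Lemma 2. Put $\Delta_k=F(x_k)-F(x_{k+1})$. For small $t$, the annuli $\{\ell_-<F\le\ell_+\}$ and $\{\ell_-<G\le\ell_+\}$ coincide in $\Pi$. Constants below do not depend on $t$ or on the run, and $o(1)$ is uniform as $t\to0$.

*Entering the annulus.* While $F(x_k)>\ell_+$, we have $J_k=J_0$. By (5) and (6), these iterations decrease $F$ by amounts bounded away from zero. There is therefore a first index $m$ with $F(x_m)\le\ell_+$.

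Since $\|D_k\|\ge|J_k|/\|x_k\|$, (5) gives

$$\|x_{k+1}-x_k\|\le2\|x_k\|/|J_k|. \tag{10}$$

Hence $F(x_m)=\ell_++o(1)$. Let $n\le\infty$ be the first index with $F(x_n)\le\ell_-$.

*The angular momentum stays large.* For $m\le k<n$, Lemma 2 and (4) give

$$J_k-J_{k-1}=t\,\big(w(x_k)+O(t)\big). \tag{11}$$

If $J_{k-1}\ge2$, then $J_k\ge1$. By (5) and (6),

$$\big|J_k^{-1}-J_{k-1}^{-1}\big|\le Ct\,J_k^{-2}\le C't\,\Delta_k.$$

The sum of these $\Delta_k$ is at most $\ell_+$. By induction, $0<J_k^{-1}\le t^2+C't\ell_+$. Thus $J_k\ge c/t$ for $m\le k<n$, and the steps have length $O(t)$ by (10).

*One step.* Write $x_{k+1}=x_k+a_kD_k$. By (4), the second derivative of $a\mapsto F(x_k+aD_k)$ on $[0,a_k]$ is $(1+o(1))J_k^2q(x_k)$. Its slope at zero is $-1$, so

$$\Delta_k=(1+o(1))\frac{a_k}2=\frac{1+o(1)}{2J_k^2q(x_k)}. \tag{12}$$

Let $\theta_k$ be the increase of the polar angle during this step. Since $x_k\wedge x_{k+1}=a_kJ_k$, we obtain

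$$\frac c{J_k}\le\theta_k\le\frac C{J_k},\qquad \Delta_k=(1+o(1))\frac{\|x_k\|^2\theta_k}{2J_k}. \tag{13}$$

*Averaging over revolutions.* Suppose that $n<\infty$. Divide $m,\dots,n-1$ into consecutive blocks, ending each block as soon as the sum of its angles reaches $2\pi$. The last block may be incomplete.

By (11) and (13), $|\log(J_k/J_{k-1})|\le Ct\theta_k$. Therefore $J_k$ is constant within a block, up to a factor $1+O(t)$. Also, the total decrease of $F$ in a block is $O(t)$. The points of the block thus lie within $o(1)$ of the curve $\{G=\ell\}$, where $\ell$ is the first value of $F$ in the block.

Write this curve as $r=\rho_\ell(\phi)$ in polar coordinates. For a fixed continuous function $V$ on $\Pi\setminus\{0\}$, set

$$\overline V(\ell)=\frac1{2A(\ell)}\int_0^{2\pi}V(\rho_\ell(\phi),\phi)\,\rho_\ell(\phi)^2\,d\phi.$$

In a complete block, the sums of $V(x_k)\|x_k\|^2\theta_k$ and of $\|x_k\|^2\theta_k$ approximate $2A(\ell)\overline V(\ell)$ and $2A(\ell)$, as Riemann sums. Hence (13) gives

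$$\sum_{\rm block}V(x_k)\Delta_k=\big(\overline V(\ell)+o(1)\big)\sum_{\rm block}\Delta_k.$$

The incomplete block contributes $O(t)$, and $F(x_n)=\ell_-+o(1)$. Summing over blocks gives a Riemann sum in $\ell$:

$$\sum_{k=m}^{n-1}V(x_k)\Delta_k=\int_{\ell_-}^{\ell_+}\overline V(\ell)\,d\ell+o(1).$$

For $V=wq$, the change of variable $\ell=G(r,\phi)$ identifies this integral with $\mathcal I(b)$. Using (11) and (12), we find

$$\frac1{J_{n-1}}=\frac1{J_0}-2t\sum_{k=m}^{n-1}\big(w(x_k)q(x_k)+o(1)\big)\Delta_k\le t^2-2t\big(\mathcal I(b)+o(1)\big)<0.$$

This contradicts $J_{n-1}>0$. Hence $n=\infty$.

*Accumulation points.* Fix such a small $t$. Since $\sum\Delta_k<\infty$, (12) implies $J_k\to\infty$, while (11) gives $J_k\le J_0+Ck$. By (13), $\theta_k\to0$ and $\sum\theta_k=\infty$. As $F(x_k)$ converges, the iterates accumulate at every point of the limiting level curve, and nowhere else. ∎

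### 4.3 Starting from the forward-backward direction

Algorithm 1 starts with $D_0=s_0/\sigma_0$, so its initial angular momentum is not large. We increase it by finitely many small impulses, applied far from the origin.

**Proposition 2.** *Let $\bar J\ge1$ and $\bar\ell>0$. Let $u$ be smooth and supported in $\{G<\bar\ell\}$, with $\|\nabla^2u\|\le\lambda$. There are $x_0\in\Pi$, an index $K$, and $\psi\in C_c^\infty(\mathbb R^N)$ supported in $\{G>\bar\ell\}$, with $\|\nabla^2\psi\|\le\lambda$, such that Algorithm 1 for $f_1=h+u+\psi$ satisfies:*

1. *$x_k,D_k\in\Pi$ and $\|p_k-\lambda x_k\|\le\frac\lambda2\|x_k\|$ for $k\le K$;*
2. *$G(x_K)>\bar\ell$ and $J_K\ge\bar J$;*
3. *no iterate $x_k$ with $k\ge K$ belongs to $\operatorname{supp}\psi$.*

*Proof.* Gradients are taken in $\mathbb R^N$, and $c,C$ are positive absolute constants. Let $\gamma>0$ be small in terms of $\lambda$ and $\bar J$. We first prescribe the iterates and their gradients, and then construct $\psi$.

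*One impulse.* At stage $k$, we are given a line in $\Pi$ with unit direction $E_k$, on which $x\wedge E_k=\varrho_k>0$. For $k=0$, choose any such line with $\varrho_0$ large. For $k\ge1$, use $x_{k-1}+\mathbb RD_{k-1}$ and $E_k=D_{k-1}/\|D_{k-1}\|$.

The minimizer $\hat x_k$ of $G$ on this line satisfies $\varrho_k\le\|\hat x_k\|\le2\varrho_k$. Along the line, the function

$$x\mapsto\langle\nabla\Phi(x)-\nabla\Phi(\lambda x+\gamma\varrho_kE_k),E_k\rangle$$

has derivative at least $1/2$. Its absolute value at $\hat x_k$ is at most $2\gamma\varrho_k$. Its unique zero $x_k$ therefore satisfies $\|x_k-\hat x_k\|\le4\gamma\varrho_k$. Set

$$p_k=\lambda x_k+\gamma\varrho_kE_k,\qquad g_k=\nabla\Phi(x_k)-\nabla\Phi(p_k),\qquad v_k=g_k-\nabla G(x_k).$$

Then $\langle g_k,E_k\rangle=0$ and $\|v_k\|\le2\gamma\varrho_k$.

Define $s_k=p_k-x_k$, and define $\sigma_k$ and $D_k$ by (2) and (3), starting from $D_{-1}=0$. All identities in (3) and (4) hold. Since $c\varrho_k^2\le\sigma_k\le C\varrho_k^2$ and $x_k\wedge p_k=\gamma\varrho_k^2$, we get

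$$c\gamma\le J_k-J_{k-1}\le C\gamma.$$

In particular, $\varrho_{k+1}=J_k/\|D_k\|>0$, so the construction can continue.

Let $K$ be the first index with $J_{K-1}\ge\bar J$, and put $x_K=\hat x_K$. We have $K\le1+C\bar J/\gamma$, and $J_k\le2\bar J$ for $k<K$.

*The iterates lie on separated levels.* For $k<K$, (6) gives $\|D_k\|\le C\bar J/\|x_k\|$. Hence $|\langle v_k,D_k\rangle|\le1/2$ for small $\gamma$, and $\langle\nabla G(x_k),D_k\rangle\le-1/2$. It follows that

$$G(\hat x_{k+1})\le G(x_k)-\frac1{16\|D_k\|^2}.$$

Also, $G(x_{k+1})\le(1+64\gamma^2)G(\hat x_{k+1})$. For small $\gamma$, we deduce

$$G(x_{k+1})\le(1-c\bar J^{-2})\,G(x_k)\qquad(k<K). \tag{14}$$

On the other hand, $\varrho_{k+1}\ge c\gamma\varrho_k/\bar J$. The bound on $K$ does not depend on $\varrho_0$. We can thus choose $\varrho_0$ so large that $G(x_K)>\bar\ell$.

*Interpolation.* With a smooth cutoff $\chi$ on $\mathbb R^N$ as in Lemma 2, define

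$$\psi_k(x)=\langle v_k,x-x_k\rangle\,\chi\Big(\frac{x-x_k}{\sqrt\gamma\,\|x_k\|}\Big),\qquad \psi=\sum_{k<K}\psi_k.$$

Then $\nabla\psi_k(x_k)=v_k$ and $\|\nabla^2\psi_k\|\le C\sqrt\gamma\le\lambda$. On the ball supporting $\psi_k$, both $G$ and $G+\psi_k$ equal $(1+O(\sqrt\gamma))G(x_k)$. By (14), for small $\gamma$ these balls are disjoint, and both functions exceed $G(x_K)$ on them.

Consequently, $F=G+u+\psi$ satisfies (7) and has gradient $g_k$ at $x_k$ for $k<K$. Its gradient at $x_K$ is $\nabla G(x_K)$. By (2), the prescribed $p_k$ are the forward-backward points. For $k<K$, the derivative of $F$ along $D_k$ is $-1$ at $x_k$ and zero at $x_{k+1}$. By strict convexity, the prescribed sequence is the run of Algorithm 1.

Finally, $p_K=\lambda x_K$ gives $J_K=J_{K-1}$. The estimate in item 1 holds when $\gamma\le\lambda/2$. Item 3 follows from $F(x_k)\le F(x_K)=G(x_K)$ for $k\ge K$. ∎

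## 5 Convergence and non-convergence of the algorithm

### 5.1 The sign of the integral

It remains to find $b$ with $\mathcal I(b)>0$. Use polar coordinates $(r,\phi)$ in $\Pi$, with $\nu=x/r$ and $\tau=\nu^\perp$. Write

$$f_{\tau\tau}=\langle\tau,\nabla^2f\,\tau\rangle,\qquad f_{\nu\tau}=\langle\nu,\nabla^2f\,\tau\rangle,\qquad e(x)=f(x)-f(\lambda x)/\lambda.$$

Define an operator, linear in $f$, by

$$\mathcal Tf=\partial_\phi\Big[f_{\tau\tau}(x)-f_{\tau\tau}(\lambda x)-\frac{2e(x)}{r^2}\Big]-(1-\lambda)\,r^3\,\partial_r\Big[\frac{f_{\nu\tau}(\lambda x)}{r^2}\Big].$$

**Lemma 3.** *For fixed $f$, $\lambda$ and $b$, as $\delta\to0$,*

$$\mathcal I(b)=\frac{\delta}{2\pi(1-\lambda)}\iint\frac{b\,\mathcal Tf}{r^3}\,dr\,d\phi+O(\delta^2).$$

*Proof.* Put $\eta=\delta/(1-\lambda)$, so that $G=(1-\lambda)(r^2/2+\eta e)$. All expansions are uniform on $\operatorname{supp}b$.

The angle between $\nabla G$ and $x$ is $O(\delta)$. Hence

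$$q=\frac{1-\lambda}{r^2}\big(1+\eta e_{\tau\tau}+O(\delta^2)\big),\qquad e_{\tau\tau}=f_{\tau\tau}(x)-\lambda f_{\tau\tau}(\lambda x).$$

The level curve of $G$ through $x$ has polar radius $\rho(\phi')$ with

$$\tfrac12\rho(\phi')^2=\tfrac12r^2+\eta\big(e(x)-e(r,\phi')\big)+O(\delta^2).$$

If $\bar e(r)$ denotes the angular mean of $e$, integration gives

$$A(G(x))=\pi r^2\big(1+2\eta(e-\bar e)/r^2+O(\delta^2)\big).$$

Since $\nabla^2\Phi=\mathrm{Id}+\delta\nabla^2f$, we also have

$$x\wedge\nabla^2\Phi(\lambda x)^{-1}\nabla b=\partial_\phi b-\delta\big(f_{\tau\tau}(\lambda x)\,\partial_\phi b+rf_{\nu\tau}(\lambda x)\,\partial_rb\big)+O(\delta^2).$$

Substitute these expansions in (9). Radial multiples of $\partial_\phi b$ integrate to zero, which leaves

$$-2\pi\mathcal I(b)=\eta\iint\Big\{\Big[f_{\tau\tau}(x)-f_{\tau\tau}(\lambda x)-\frac{2e}{r^2}\Big]\frac{\partial_\phi b}{r^3}-(1-\lambda)\frac{f_{\nu\tau}(\lambda x)}{r^2}\,\partial_rb\Big\}\,dr\,d\phi+O(\delta^2).$$

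Integration by parts concludes the proof. ∎

The plane and its origin are at our disposal, because Algorithm 1 commutes with isometries.

**Lemma 4.** *Fix $\lambda\in(0,1)$. Under Assumption 1, the coordinates can be chosen so that $\mathcal Tf_2\ne0$ at some point of $\Pi\setminus\{0\}$. In case (b), such points exist arbitrarily far from the origin.*

*Proof.* If $f=r^jY(\phi)$, then $f_{\tau\tau}=r^{j-2}(jY+Y'')$ and $f_{\nu\tau}=(j-1)r^{j-2}Y'$. Therefore

$$\mathcal Tf=r^{j-2}\Big[(1-\lambda^{j-2})(jY'+Y''')-2(1-\lambda^{j-1})Y'-(1-\lambda)\lambda^{j-2}(j-1)(j-4)Y'\Big]. \tag{15}$$

This vanishes for constant, linear and quadratic polynomials. For $j=3$, it equals $(1-\lambda)r(Y'+Y''')$.

*Case (a).* Some third directional derivative of $f_2$ is non-zero. Choose an affine plane on which $f_2$ is not quadratic. At any origin in this plane, let $r^3Y(\phi)$ be the cubic Taylor term of $f_2$. Then

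$$\mathcal Tf_2=(1-\lambda)\,r\,(Y'+Y''')+O(r^2)\qquad(r\to0).$$

Suppose that $Y'+Y'''\equiv0$ for every choice of origin. The cubic term then never contains the harmonics $\cos3\phi$ and $\sin3\phi$. In a complex coordinate $\zeta$, this means that

$$\partial_\zeta^3f_2=\partial_{\bar\zeta}^3f_2=0$$

throughout the plane. Every derivative of order five contains one of these two operators, so the restriction of $f_2$ is a polynomial. Its Hessian is bounded, so it has degree at most two. This is a contradiction.

*Case (b).* In any plane through zero, $f_2=rY(\phi)$. By (15),

$$\mathcal Tf_2=r^{-1}(1-\lambda^{-1})(Y'+Y''').$$

This proves the claim unless $Y+Y''$ is constant. In that case $Y$ equals a constant $\kappa>0$, since a norm is even. Move the origin by one unit within the plane, so that

$$f_2=\kappa\sqrt{r^2+2r\cos\phi+1}=\kappa\big(r+\cos\phi+r^{-1}Z(1/r,\phi)\big),$$

with $Z$ smooth near $1/r=0$. Applying (15) with $j=1$ and $j=0$ gives

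$$\mathcal Tf_2=3\kappa(1-\lambda)^2\lambda^{-2}r^{-2}\sin\phi+O(r^{-3})\qquad(r\to\infty).$$

This is non-zero at $\phi=\pi/2$ for all large $r$. ∎

### 5.2 The non-quadratic case

**Theorem 1.** *Let $f_2$ satisfy Assumption 1, and let $0<\varepsilon\le1/4$. For every sufficiently large $L$, there are $x_0\in\mathbb R^N$ and $f_1\in C^\infty(\mathbb R^N)$ with*

$$(1-\varepsilon)L\,\mathrm{Id}\preceq\nabla^2f_1\preceq L\,\mathrm{Id},$$

*such that Algorithm 1 does not stop and has the following properties.*

1. *The accumulation points of $\{x_k\}$ form a closed curve, and $\inf_kF(x_k)>\min F$.*
2. *Every $d_k$ is a descent direction, and $\alpha_k$ is the unique minimizer along its line. The strong Wolfe conditions*
$$F(x_{k+1})-F(x_k)\le c_1\alpha_k\langle g_k,d_k\rangle,\qquad |\langle g_{k+1},d_k\rangle|\le c_2|\langle g_k,d_k\rangle|$$
*hold for all $c_1\le\frac{1-\varepsilon}{2(1+\varepsilon)}$ and $c_2>0$.*
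3. *The forward-backward map of the same problem is an $\varepsilon$-contraction.*

*Proof.* Set $\lambda=\varepsilon/3$ and $\delta=1/L$. Dividing $f_1$, $f_2$ and $L$ by $L$ leaves the iterates unchanged, so we use the normalization of Section 4.

In case (a), take $f=f_2$. In case (b), take $f=\varphi\circ f_2$, where $\varphi$ is smooth, convex, non-decreasing, constant near zero and equal to the identity on $[1,\infty)$. In both cases, $f$ is convex and $C^\infty$ with bounded Hessian. Use the coordinates of Lemma 4, and subtract a common constant from $f$ and $f_2$ so that $f(0)=0$. In case (b), $f=f_2$ outside a ball of some radius $r_0$ centered at the origin.

By Lemma 4, we can choose $b$ with $\iint r^{-3}b\,\mathcal Tf\,dr\,d\phi>0$. Its support lies in $\{r\ge r_-\}$ for some $r_->0$. In case (b), we arrange that $\lambda r_-/6>r_0$. By Lemma 3, $\mathcal I(b)>0$ for all sufficiently small $\delta$.

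Fix such a $\delta$, with $\delta\nabla^2f\preceq\lambda\,\mathrm{Id}$. Put $\ell_-=r_-^2/9$, and choose $\ell_+>\max_{\operatorname{supp}b}G$. Take $t$ so small that Proposition 1 applies, $\|\nabla^2u_t\|\le\lambda$, and $\|p-\lambda x\|\le\frac\lambda2\|x\|$ in Lemma 2.

Now apply Proposition 2 with $u=u_t$, $\bar J=2t^{-2}$ and a sufficiently large $\bar\ell>\ell_+$. Set $f_1=h+u_t+\psi$. The bounds on its Hessian follow from (7).

Consider first the regularizer $\delta f$. From index $K$ onward, the iterates avoid $\operatorname{supp}\psi$. The gradients, forward-backward points and line minimizers are then those of the problem with smooth term $h+u_t$. Proposition 1 applies from $(x_K,D_K)$. It shows that $F(x_k)>\ell_-$ for all $k$, and that the accumulation points form a closed curve.

On the ball $\|x\|\le r_-/3$, we have $F=G\le\ell_-$. On each segment $[x_k,x_{k+1}]$, we have $F\ge F(x_{k+1})>\ell_-$. These segments therefore avoid the ball, and $\|p_k\|\ge\lambda r_-/6$. In case (b), $f=f_2$ near all the segments and all the points $p_k$. By (2) and convexity, the run is unchanged when we restore the original norm.

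The objective is strongly convex and takes the value $\lim F(x_k)$ at every point of the curve. This value cannot be its minimum, which proves item 1.

The directions are descent directions by (3), and the line minimizers are unique by strong convexity. On each segment, the normalized Hessian of $F$ lies between $(1-\varepsilon)\mathrm{Id}$ and $(1+\varepsilon)\mathrm{Id}$. Since $\langle g_{k+1},d_k\rangle=0$,

$$F(x_k)-F(x_{k+1})\ge\frac{1-\varepsilon}2\alpha_k^2\|d_k\|^2,\qquad |\langle g_k,d_k\rangle|\le(1+\varepsilon)\alpha_k\|d_k\|^2.$$

This proves item 2. Finally, the map $x\mapsto x-\nabla f_1(x)/L$ is $\varepsilon$-Lipschitz and the proximity operator is non-expansive, which proves item 3. ∎

### 5.3 The quadratic case

The converse is Zoutendijk's argument [14], applied with the preconditioner identified in [8, Section 5.3]. We include it for completeness.

**Proposition 3.** *Let $f_2$ be a convex polynomial of degree at most two. For every problem (1) and every $x_0$, Algorithm 1 either stops at a minimizer or satisfies $F(x_k)\to\min F$.*

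*Proof.* The matrix $M=\nabla^2\Phi$ is constant, and (2) gives $Ms_k=-g_k$. Thus the algorithm can stop only at a minimizer. With $\|v\|_M^2=\langle v,Mv\rangle$, (3) yields

$$\|D_k\|_M^2=\|D_{k-1}\|_M^2+1/\sigma_k.$$

Moreover, $F(x_k+v)\le F(x_k)+\langle g_k,v\rangle+\frac12\|v\|_M^2$, so

$$F(x_k)-F(x_{k+1})\ge\frac1{2\|D_k\|_M^2}.$$

If $\inf\sigma_k>0$, these decreases are at least $c/(k+1)$, which is impossible. Hence $\liminf\|g_k\|=0$. Convexity, coercivity and monotonicity of $F(x_k)$ give the conclusion. ∎

**Corollary 1.** *Let $N\ge2$, and let $f_2$ be convex and $C^\infty$ with bounded Hessian. The following statements are equivalent:*

1. *For every $L$, every $f_1$ admissible in (1) and every $x_0$, Algorithm 1 stops at a minimizer or satisfies $F(x_k)\to\min F$.*
2. *$f_2$ is a polynomial of degree at most two.*

*Proof.* Combine Theorem 1 and Proposition 3. ∎

### 5.4 Remarks on the scope of the result

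**Remark 1.** When $f_2$ is a norm, our examples satisfy all the standing hypotheses of [8]. They contradict the convergence statement under the Wolfe conditions that follows [8, Proposition 4]. Since the iterates are bounded, they also contradict the rate in [8, Theorem 5]. Theorem 4 of [8] uses the Mifflin–Wolfe line search, and is not addressed here.

**Remark 2.** Non-convergence extends to $f_2(x',x'')=f'(x')+f''(x'')$, where $f'$ satisfies Assumption 1 and $f''$ is any proper lower semi-continuous convex function. Add $\frac L2\|x''\|^2$ to $f_1$, and start the second block at $\operatorname{prox}_{f''/L}(0)$. This block never moves. In particular, the result covers every group-Lasso penalty with disjoint groups, one of which has size at least two.

**Remark 3.** With exact line searches, (3) gives

$$\beta_k=\frac{\sigma_k}{\langle d_{k-1},g_k-g_{k-1}\rangle}=\frac{\sigma_k}{-\langle d_{k-1},g_{k-1}\rangle}.$$

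Theorem 1 therefore also applies to these preconditioned Dai–Yuan and conjugate descent parameters. It does not cover restarted methods or parameters of Polak–Ribière type.

The function $f_1$ is constructed from $f_2$ and is not quadratic, and the starting point may be very far from the minimizer. We leave open whether non-convergence with descent at every step can occur for a quadratic $f_1$, or for the $\ell_1$ norm.

## References

[1] M. Al-Baali. Descent property and global convergence of the Fletcher–Reeves method with inexact line search. *IMA Journal of Numerical Analysis*, 5:121–124, 1985.

[2] H. Bouwmeester, A. Dougherty, and A. V. Knyazev. Nonsymmetric preconditioning for conjugate gradient and steepest descent methods. *Procedia Computer Science*, 51:276–285, 2015.

[3] P. L. Combettes and V. R. Wajs. Signal recovery by proximal forward-backward splitting. *Multiscale Modeling and Simulation*, 4(4):1168–1200, 2005.

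[4] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

[5] R. Fletcher and C. M. Reeves. Function minimization by conjugate gradients. *The Computer Journal*, 7:149–154, 1964.

[6] S. Hamana and Y. Narushima. Proximal nonlinear conjugate gradient methods for composite optimization. arXiv:2604.11150, 2026.

[7] A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 29(4):1267–1280, 2007.

[8] M. Kowalski. Proximal algorithm meets a conjugate descent. Preprint, July 26, 2010.

[9] B. Liu, Z. Wang, Z. Wen, L. Zhang, and Y. Yuan. On the nonconvergence of the DFP method. arXiv:2608.21708, 2026.

[10] L. R. Lucambio Pérez and L. F. Prudente. On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617, 2026.

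[11] Y. Notay. Flexible conjugate gradients. *SIAM Journal on Scientific Computing*, 22(4):1444–1460, 2000.

[12] M. J. D. Powell. Restart procedures for the conjugate gradient method. *Mathematical Programming*, 12:241–254, 1977.

[13] M. J. D. Powell. Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*, Lecture Notes in Mathematics 1066, pages 122–141. Springer, 1984.

[14] G. Zoutendijk. Nonlinear programming, computational methods. In J. Abadie, editor, *Integer and Nonlinear Programming*, pages 37–86. North-Holland, 1970.
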